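\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FO}{\mathrm{FO}}
\newcommand{\PS}[1]{\textup{\textsc{PartSynth}}(#1)}
\newcommand{\ShS}[1]{\textup{\textsc{SharedSynth}}(#1)}
\newcommand{\Proc}{\mathbb P}
\newcommand{\strat}{\mathcal S}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\has}[1]{\langle #1\rangle}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\stp}{\mathrm{stop}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Foul}{\mathrm{Foul}}
\newcommand{\Wait}{\mathrm{Wait}}
\newcommand{\Rules}{\mathrm{Rules}}

\begin{document}
\title{Short proofs for first order synthesis on data words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

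\begin{abstract}
  Grange and Lehaut proved that the asynchronous synthesis problem on data
  words is decidable for $\FO[\sim]$ when each process belongs to a single
  player. They also proved it undecidable, already with two variables, if the
  order or the successor is added or if the processes are shared. We give
  short, self-contained proofs of these results.
\end{abstract}

\section{Introduction}

In Church's synthesis problem~\cite{Church}, one looks for a strategy with
which System meets a specification against every behaviour of Environment.
B\"uchi and Landweber~\cite{BL} solved it for regular specifications over a
finite alphabet. B\'erard, Bollig, Lehaut and Sznajder~\cite{BBLS} introduced
a version for distributed systems of unspecified size. There, an execution is
a data word, which records the process behind each action. The players move
asynchronously, and the question is whether System wins for some finite
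number of processes.

The main result of Grange and Lehaut~\cite{GL23} is that this question is
decidable when every process belongs to one player and the specification is
written in $\FO[\sim]$, the first order logic that can tell whether two
actions come from the same process but not which came first. They complement
it with three undecidability theorems.

We give a simpler proof of the decidability result. A formula counts only up
to a threshold, so with a given number of processes Environment has only
finitely many relevant behaviours. A strategy can then be replaced by a finite
table, with a row for each of these behaviours and a column for each System
process. To bound the number of System processes, we delete repeated columns.
To bound the number of Environment processes, we select some of the rows. No
auxiliary game has to be built or solved.

We also reprove the three undecidability theorems, using one formula that
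checks a single step of a counter machine. The two parts of the paper are
independent. They rely only on the Ehrenfeucht--Fra\"iss\'e theorem and on the
undecidability of halting for Minsky machines, respectively.

\section{Preliminaries}

The setting is that of~\cite{BBLS,GL23}.

\paragraph*{Data words.}
A finite alphabet $A=A_S\uplus A_E$ lists the \emph{actions} of System and of
Environment. Three disjoint finite sets $\Proc_S$, $\Proc_E$, $\Proc_{SE}$
list the \emph{processes} available to System only, to Environment only, and
to both. The \emph{moves} of the two players form the sets
$\Sigma_S=A_S\times(\Proc_S\cup\Proc_{SE})$ and
$\Sigma_E=A_E\times(\Proc_E\cup\Proc_{SE})$. A \emph{data word} is a finite or
infinite sequence of moves, and a \emph{history} is a finite one.

\paragraph*{First order logic.}
Variables range over the positions of a data word and over all processes,
including idle ones. Each action is a unary predicate on positions, and
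$\Proc_S$, $\Proc_E$, $\Proc_{SE}$ are unary predicates on processes. A class
of the equivalence relation $\sim$ consists of a process and the positions at
which it acts. Positions also carry their order $<$ and its successor $+1$. We
list the permitted binary predicates in brackets, as in $\FO[\sim]$; equality
is always permitted. In $\FO^2$, only two variable names may be used.

\paragraph*{Synthesis.}
A \emph{strategy} $\strat$ maps each history to a System move or to
$\varepsilon$, in which case it \emph{passes}. A data word $w$ \emph{follows}
$\strat$ if each of its System moves is the value of $\strat$ on the preceding
prefix. It is an \emph{outcome} of $\strat$ (a fair compatible execution, in
the terms of~\cite{GL23}) if moreover
\begin{itemize}
\item $\strat(w)=\varepsilon$ when $w$ is finite, and
\item $w$ has infinitely many System moves when $\strat$ proposes a move on
  infinitely many prefixes of $w$.
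\end{itemize}
The strategy is \emph{winning} for a sentence $\varphi$ if all its outcomes
satisfy $\varphi$. We use two immediate consequences of the definition.
\begin{itemize}
\item[(F1)] Every history $h$ following $\strat$ extends to an outcome
  $\strat^*(h)$ by System moves alone: append the moves proposed by $\strat$
  until it passes, or forever if it never does.
\item[(F2)] If an outcome $w$ has finitely many System moves, then $\strat$
  passes on all sufficiently long finite prefixes of $w$ (for finite $w$, on
  $w$ itself).
\end{itemize}

\paragraph*{Partitioned and shared processes.}
Given $A$ and a sentence $\varphi$ of a logic $\mathcal L$, the problem
$\PS{\mathcal L}$ asks whether a winning strategy exists for some finite
$\Proc_S$ and $\Proc_E$, with $\Proc_{SE}=\emptyset$. Such a strategy is
\emph{$(m,n)$-winning} if $|\Proc_S|=m$ and $|\Proc_E|=n$. The problem
$\ShS{\mathcal L}$ asks whether a winning strategy exists for some finite
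$\Proc_{SE}$, with $\Proc_S=\Proc_E=\emptyset$.

\paragraph*{Known results.}
B\'erard et al.\ translated synthesis for $\FO[\sim]$ into parameterised
vector games~\cite[Lemma~11]{BBLS}. With these games they obtained a cutoff on
the number of System processes when Environment has access to a fixed number
of processes~\cite[Theorem~15]{BBLS}. They also proved $\ShS{\FO[\sim]}$ and
$\ShS{\FO^2[\sim,<,+1]}$ undecidable.

The other entries of Table~\ref{tab:results} are due to Grange and
Lehaut~\cite{GL23}. Their decidability proof first bounds the number of
Environment processes, using vector games and their determinacy. It then
applies the above cutoff theorem, a monotonicity property read off its proof,
and the B\"uchi--Landweber theorem. They later extended decidability to a
stronger prefix logic, which we do not treat, through a chain of equivalent
games and again two cutoffs~\cite{GL24}. Their undecidability proof for
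$\FO^2[\sim,<]$ uses a protocol in which the players can accuse each other of
twelve kinds of cheating. The successor case and the shared case are sketched
as adaptations of that proof and of~\cite[Theorem~17]{BBLS}, respectively.

\paragraph*{Contributions.}
We prove every entry of Table~\ref{tab:results}. For decidability, the new
ingredient is the description of strategies by tables
(Lemma~\ref{lem:table}). It takes the place of the vector games and of the
B\"uchi--Landweber theorem, and it lets a pigeonhole argument
(Lemma~\ref{lem:columns}) take the place of the cutoff theorem. The plan of
bounding the two players in turn, and the counting idea in
Lemma~\ref{lem:rows}, come from~\cite{GL23}. For undecidability, one reduction
with a single Environment action covers both $<$ and $+1$, and a second,
direct reduction covers shared processes.

\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.25}
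  \begin{tabular}{|c|c|c|}
    \hline
    Logic & Partitioned & Shared\\
    \hline
    $\FO^2[\sim]$, $\FO[\sim]$
      & decidable (Th.~\ref{th:main}) & undecidable (Th.~\ref{th:shared})\\
    $\FO^2[\sim,<]$, $\FO^2[\sim,+1]$, $\FO^2[\sim,<,+1]$
      & undecidable (Th.~\ref{th:order}) & undecidable (Th.~\ref{th:shared})\\
    \hline
  \end{tabular}
  \caption{The classification of~\cite{BBLS,GL23}, with the theorems of this
    paper that prove it.}
  \label{tab:results}
\end{table}

\section{\texorpdfstring{$\FO[\sim]$}{FO[\textasciitilde]} with partitioned processes}

Fix $A$, a sentence $\varphi\in\FO[\sim]$, and an integer $k\geq1$ that is at
least the quantifier depth of $\varphi$. Processes are partitioned: System
owns $p_1,\dots,p_m$ and Environment owns $q_1,\dots,q_n$.

The \emph{profile} of a process in a data word records how many times it
performs each action of its owner, with counts capped at $k$. Profiles thus lie
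in $L_S=\{0,\dots,k\}^{A_S}$ or $L_E=\{0,\dots,k\}^{A_E}$, which we order
componentwise. Along a data word, profiles can only increase, and they reach
their final values on a finite prefix. The following fact is standard; compare
\cite[Theorem~6]{BBLS} and~\cite[Lemma~3]{GL24}.

\begin{lemma}\label{lem:count}
  Let $w,w'$ be data words, possibly over different sets of processes. Suppose
  that, for each owner and profile, the numbers of processes with that owner
  and profile in $w$ and in $w'$ are equal or both at least $k$. Then
  $w\models\varphi$ if and only if $w'\models\varphi$.
\end{lemma}

\begin{proof}
  By the Ehrenfeucht--Fra\"iss\'e theorem (see~\cite{Libkin}), it suffices
  that Duplicator wins the $k$-round game on $w$ and $w'$. She maintains a
  matching between the processes visited so far, preserving owners and
  profiles. When Spoiler visits a new process, fewer than $k$ pairs are
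  matched, so the hypothesis provides an unmatched partner. She always answers
  in the class of the partner: a process by the process, an old position as
  before, and a new position by a new position with the same action. Such a
  position exists because the profiles agree and fewer than $k$ rounds have
  been played. These answers preserve $=$, $\sim$ and the unary predicates.
\end{proof}

Call $(\bs,\be)\in L_S^m\times L_E^n$ \emph{good} if the data words whose
processes have these profiles satisfy $\varphi$. By Lemma~\ref{lem:count}, we
can decide this by evaluating $\varphi$ on one finite data word with these
profiles. The lemma also shows that
\begin{equation}\label{eq:delete}
  \parbox{0.85\textwidth}{a good pair stays good if we delete, from $\bs$ or
  from $\be$, an entry equal to at least $k$ other entries of the same tuple.}
  \tag{$*$}
\end{equation}

A \emph{row} is a word over $\Sigma_E$ in which no move occurs more than $k$
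times. The rows form a finite, prefix-closed set $R_n$. For $u\in R_n$, let
$\be(u)\in L_E^n$ list the profiles of $q_1,\dots,q_n$ in $u$. A \emph{column}
is a map $c\colon R_n\to L_S$ such that $c(u)\leq c(v)$ whenever $u$ is a
prefix of $v$. It tells one System process which profile to reach once
Environment has played $u$. An \emph{$(m,n)$-table} is a tuple
$(c_1,\dots,c_m)$ of columns. It is \emph{winning} if
\[
  \big((c_1(u),\dots,c_m(u)),\ \be(u)\big)\quad\text{is good for every }u\in R_n.
\]

In the next proof, as in~\cite[Section~4.2]{BBLS}, we let Environment wait
after each move until System has finished reacting.

\begin{lemma}\label{lem:table}
  System has an $(m,n)$-winning strategy for $\varphi$ if and only if there is
  a winning $(m,n)$-table.
\end{lemma}

\begin{proof}
  Let $\strat$ be winning. For a history $h$ following $\strat$, let $[h]$ be
  the shortest prefix of $\strat^*(h)$ that extends $h$ and has the same
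  profiles as $\strat^*(h)$. It is a history following $\strat$, and its
  profiles are good by~(F1). Define a history $h_u$ for each row $u$ by
  \[
    h_\varepsilon=[\varepsilon],\qquad h_{u\sigma}=[h_u\sigma].
  \]
  The Environment moves of $h_u$ spell $u$, and $h_u$ is a prefix of
  $h_{u\sigma}$. Taking for $c_i(u)$ the profile of $p_i$ in $h_u$ therefore
  gives a winning table.

  Conversely, let $(c_1,\dots,c_m)$ be winning. From a history $h$ we obtain a
  row $r(h)$ by keeping only the first $k$ occurrences of each Environment
  move. Let $\strat(h)$ be a move $(a,p_i)$ that occurs fewer than
  $c_i(r(h))(a)$ times in $h$, or $\varepsilon$ if there is none. Since columns
  are nondecreasing, a history $h$ following $\strat$ contains each $(a,p_i)$
  at most $c_i(r(h))(a)\leq k$ times. By~(F2), every outcome thus has a finite
  prefix $h$ with the same profiles as the outcome and with
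  $\strat(h)=\varepsilon$. In $h$, each $p_i$ has profile exactly $c_i(r(h))$
  and Environment's profiles are $\be(r(h))$. This pair is good, so the
  outcome satisfies $\varphi$.
\end{proof}

The bound for System now follows as in the classical small model argument for
monadic logic.

\begin{lemma}\label{lem:columns}
  If there is a winning $(m,n)$-table, then there is a winning $(m',n)$-table
  with $m'\leq k\,|L_S|^{|R_n|}$.
\end{lemma}

\begin{proof}
  While some column occurs more than $k$ times, delete one copy of it.
  By~\eqref{eq:delete}, applied in each row, the table stays winning. There
  are at most $|L_S|^{|R_n|}$ distinct columns.
\end{proof}

For Environment we use the idea of~\cite[Lemma~1]{GL23}: an additional process
can be moved so that it always shares its profile with $k$ others. Let
$d=|A_E|$ and $N=k(d+1)^{kd+1}$.

\begin{lemma}\label{lem:rows}
  If $n\geq N$ and there is a winning $(m,n+1)$-table, then there is a winning
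  $(m,n)$-table.
\end{lemma}

\begin{proof}
  For $\ell\in L_E$, let $|\ell|\leq kd$ be the sum of its coordinates. Call
  $\ell$ \emph{heavy} in $u\in R_n$ if at least $n/(d+1)^{|\ell|}$ entries of
  $\be(u)$ are $\geq\ell$. Only the zero profile is heavy in $\varepsilon$,
  and a heavy profile stays heavy when $u$ is extended. By induction on $u$,
  we can therefore choose a profile $g(u)$ that is maximal among those heavy
  in $u$, with $g(u)\leq g(u\sigma)$.

  An entry of $\be(u)$ strictly above $\ell=g(u)$ is greater than or equal to
  one of the at most $d$ immediate successors of $\ell$, none of which is
  heavy. So the number of entries equal to $g(u)$ is at least
  \[
    \frac{n}{(d+1)^{|\ell|}}-d\cdot\frac{n}{(d+1)^{|\ell|+1}}
    =\frac{n}{(d+1)^{|\ell|+1}}\geq k.
  \]

  Define $f\colon R_n\to R_{n+1}$ by $f(\varepsilon)=\varepsilon$ and
  $f(u\sigma)=f(u)\,\sigma\,z$, where $z$ consists of $g(u\sigma)(a)-g(u)(a)$
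  copies of $(a,q_{n+1})$ for each $a\in A_E$. Then $f$ preserves the prefix
  order, and $\be(f(u))$ is $\be(u)$ with the extra entry $g(u)$.
  By~\eqref{eq:delete}, if $(c_1,\dots,c_m)$ is a winning $(m,n+1)$-table,
  then $(c_1\circ f,\dots,c_m\circ f)$ is a winning $(m,n)$-table.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{GL23}}]\label{th:main}
  $\PS{\FO[\sim]}$ is decidable.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:table}, we must decide whether a winning $(m,n)$-table
  exists for some $m$ and $n$. By Lemma~\ref{lem:rows} we may assume $n\leq N$,
  and then, by Lemma~\ref{lem:columns}, $m\leq k\,|L_S|^{|R_n|}$. These bounds
  are computable and leave finitely many tables. We list them and test each
  one row by row.
\end{proof}

\section{Undecidability results}

Both reductions follow a familiar pattern: System writes a run of a counter
machine, and Environment makes sure that every step is checked. As in
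\cite[Theorem~3]{GL23}, the value of a counter is the number of processes that
carry an increment but no decrement. A similar encoding appears
in~\cite{FMP}.

A two-counter Minsky machine $M$ has a finite set $T$ of transitions, each
with a source state and a target state. The set $T$ is partitioned into the
increments $I_i$, decrements $D_i$ and zero tests $Z_i$ of the counters
$i=0,1$. Let $H\subseteq T$ consist of the transitions entering the halting
state. We may prescribe the first transition $\iota$, by adding a zero test
from a new state to the initial state. A \emph{run} is a sequence
$t_1\cdots t_r$ with $t_1=\iota$ such that each $t_{j+1}$ starts where $t_j$
ends, and every prefix has at least as many transitions in $I_i$ as in $D_i$,
with equality if the prefix ends in $Z_i$. The run is \emph{halting} if
$t_r\in H$. Whether $M$ has a halting run is undecidable~\cite{Minsky}.

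For an action or a set of actions $B$, let $B(x)$ say that $x$ is a position
with such an action, and put $\has{B}(x):=\exists y\,(y\sim x\land B(y))$.
Given $\FO^2$ formulas $\cur(x)$ and $\prev(x)$, meant to select the current
and the previous transition, let $\Step$ be the conjunction of the following
$\FO^2$ sentences, for $i=0,1$:
\begin{align}
  &\exists x\,T(x)\to\exists x\,\iota(x),\label{eq:init}\\
  &\neg\big(\exists x\,(\prev(x)\land s(x))\land\exists x\,(\cur(x)\land t(x))\big)
    &&\text{if $t$ does not start where $s$ ends},\label{eq:path}\\
  &\forall x\,\forall y\,\big(x\sim y\land B(x)\land B(y)\to x=y\big)
    &&\text{for }B\in\{I_i,D_i\},\label{eq:once}\\
  &\forall x\,\big(D_i(x)\to\has{I_i}(x)\big),\label{eq:dec}\\
  &\exists x\,(\cur(x)\land Z_i(x))\to\forall x\,\big(I_i(x)\to\has{D_i}(x)\big).
    \label{eq:zero}
\end{align}
Once the positions selected by $\cur$ and $\prev$ are known, the truth of
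$\Step$ depends neither on the order of the positions nor on those whose
action is outside $T$. It also remains true if $\prev$ is made to select
nothing.

A \emph{trace} is a finite data word with actions in $T$. It is \emph{locally
correct} if it satisfies $\Step$ when $\cur$ and $\prev$ select its last and
next-to-last positions (or nothing, if these do not exist). In particular, the
empty trace is locally correct. A trace is \emph{correct} if all its prefixes
are locally correct.

\begin{lemma}\label{lem:trace}
  The actions of a nonempty correct trace form a run. Every run arises in this
  way from a correct trace whose moves are pairwise distinct.
\end{lemma}

\begin{proof}
  Applied to each prefix, \eqref{eq:init} and~\eqref{eq:path} show that the
  actions form a path beginning with $\iota$. By~\eqref{eq:once}
  and~\eqref{eq:dec}, in each prefix $\sim$ defines an injection from the
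  decrements of counter $i$ to its increments. By~\eqref{eq:zero}, it is a
  bijection if the prefix ends in $Z_i$.

  Conversely, go through a run from left to right. Give each decrement the
  process of an earlier, still unmatched increment of the same counter, and
  give every other transition a new process. The moves are then distinct, and
  every prefix satisfies \eqref{eq:init}--\eqref{eq:zero}.
\end{proof}

\subsection{Undecidability with partitioned processes and order or successor}

It suffices to let Environment stop the play. Since this can happen at any
time, System has to keep every prefix locally correct.

\begin{theorem}[{\cite[Theorems~3 and~4]{GL23}}]\label{th:order}
  $\PS{\FO^2[\sim,<]}$ and $\PS{\FO^2[\sim,+1]}$ are undecidable.
\end{theorem}

\begin{proof}
  Let $x\lhd y$ stand for $x<y$ or for $y=x+1$, according to the logic. Take
  $A_S=T$, $A_E=\{\stp\}$ and
  \begin{align*}
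    \cur(x)&:=T(x)\land\neg\exists y\,(x\lhd y\land T(y)),\\
    \prev(x)&:=T(x)\land\neg\cur(x)\land
      \forall y\,(x\lhd y\land T(y)\to\cur(y)),\\
    \varphi_M&:=\exists x\,\Proc_E(x)\ \land\
      \neg\exists x\,\exists y\,(x\lhd y\land\stp(x)\land T(y))\\
    &\qquad\land\ \Step\ \land\ \exists x\,(\stp(x)\lor H(x)),
  \end{align*}
  where $\cur(y)$ is obtained by exchanging the two variables. Under either
  reading of $\lhd$, the second conjunct of $\varphi_M$ forbids System to move
  after a $\stp$. Also, a trace $v$ followed by any number of $\stp$ moves
  satisfies $\Step$ exactly when $v$ is locally correct.

  Suppose that $M$ has a halting run, and let $v$ be a correct trace for it.
  Give System the processes of $v$, and Environment one process. On a proper
  prefix of $v$, System plays the next move of $v$; on any other history, it
  passes. An outcome is either $v$, or a prefix of $v$ followed by a nonempty
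  sequence of $\stp$ moves. In both cases it satisfies $\varphi_M$.

  Conversely, let $\strat$ be winning. The outcome $\strat^*(\varepsilon)$
  satisfies $\varphi_M$ and contains no $\stp$. Hence Environment owns a
  process $q$, and some finite prefix $v$ of this outcome ends with an action
  in $H$. For each prefix $u$ of $v$, the outcome $\strat^*(u\,(\stp,q))$
  satisfies $\varphi_M$. It therefore equals $u\,(\stp,q)$, and $u$ is locally
  correct. By Lemma~\ref{lem:trace}, $v$ gives a halting run.
\end{proof}

\subsection{Undecidability with shared processes}

Without an order, the last two transitions have to be marked. System will
\emph{close} each transition when it plays the next one. As in
\cite[Theorem~17]{BBLS}, Environment answers System's moves on the same
processes, which forces the players to alternate.

\begin{theorem}[{\cite[Theorem~5]{GL23}}]\label{th:shared}
  $\ShS{\FO^2[\sim]}$ is undecidable.
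\end{theorem}

\begin{proof}
  Take $A_S=T\uplus\{t':t\in T\}$ and $A_E=\{\overline a:a\in A_S\}$. For a
  \emph{transition move} $\sigma=(t,p)$, its \emph{closing move} is
  $\sigma'=(t',p)$. The move $(\overline a,p)$ \emph{acknowledges} $(a,p)$.
  Define
  \begin{align*}
    \cur(x)&:=\textstyle\bigvee_{t\in T}\big(t(x)\land\neg\has{t'}(x)\big),\\
    \prev(x)&:=\textstyle\bigvee_{t\in T}
      \big(t(x)\land\has{t'}(x)\land\neg\has{\overline{t'}}(x)\big),\\
    \Foul&:=\textstyle\exists x\bigvee_{a\in A_S}
      \big(\overline a(x)\land\neg\has{a}(x)\big),\\
    \Wait&:=\textstyle\exists x\bigvee_{a\in A_S}
      \big(a(x)\land\neg\has{\overline a}(x)\big).
  \end{align*}
  Thus $\cur$ selects the transition moves that are not closed, and $\prev$
  those whose closing move is present but unacknowledged. $\Foul$ says that
  Environment has acknowledged an absent move, and $\Wait$ that some System
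  move is unacknowledged. Let $\Rules$ be the conjunction of the following.
  \begin{itemize}
  \item[(R1)] No System move occurs twice:
    $\forall x\,\forall y\bigwedge_{a\in A_S}(x\sim y\land a(x)\land a(y)\to x=y)$.
  \item[(R2)] Only acknowledged moves are closed:
    $\forall x\bigwedge_{t\in T}(t'(x)\to\has{\overline t}(x))$.
  \item[(R3)] Exactly one position is current:
    $\exists x\,(\cur(x)\land\forall y\,(\cur(y)\to x=y))$.
  \end{itemize}
  The specification is the $\FO^2[\sim]$ sentence
  \[
    \psi_M:=\Foul\ \lor\ \big(\Rules\land\Step\land(\Wait\lor\exists x\,H(x))\big).
  \]

  Suppose that $M$ has a halting run. Take a correct trace
  $\sigma_1\cdots\sigma_r$ for it with distinct moves, and let its processes be
  the shared ones. System plays through the list
  \[
    \sigma_1,\ \sigma_1',\ \sigma_2,\ \sigma_2',\ \dots,\ \sigma_{r-1}',\ \sigma_r.
  \]
  It passes exactly when the history satisfies $\Foul$, or the list is
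  exhausted, or the next move is a closing move and the history satisfies
  $\Wait$. Let $w$ be an outcome. If some finite prefix satisfies $\Foul$, then
  System never moves again and $w$ satisfies $\Foul$. Otherwise, by~(F2),
  System's last move is some $\sigma_j$, and either $j=r$ or $w$ satisfies
  $\Wait$. Each closing move was played after all earlier System moves had been
  acknowledged. So $\Rules$ holds, $\cur$ selects $\sigma_j$, and $\prev$
  selects $\sigma_{j-1}$ or nothing. As $\sigma_1\cdots\sigma_j$ is locally
  correct, $\Step$ holds too, and $w\models\psi_M$.

  Conversely, let $\strat$ be winning. Call a correct trace
  $v=\sigma_1\cdots\sigma_j$ with distinct moves \emph{reached} if some history
  $h$ following $\strat$ consists, in some order, of
  $\sigma_1,\dots,\sigma_j,\sigma_1',\dots,\sigma_{j-1}'$ and their
  acknowledgements. The empty trace is reached, and there are finitely many
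  moves, so we can choose a longest reached trace $v$, with its history $h$.
  By Lemma~\ref{lem:trace}, it suffices to show that $v$ has an action in $H$.

  Suppose not, and write $\strat^*(h)=hz$. Since $z$ has only System moves,
  $\Foul$ fails in $hz$, so $hz$ satisfies the second disjunct of $\psi_M$. The
  history $h$ satisfies neither $\Wait$ nor $\exists x\,H(x)$, so $z$ is
  nonempty. By~(R1), the moves of $z$ are distinct and do not occur in $h$;
  hence they are unacknowledged. By~(R2), the only closing move that $z$ can
  contain is $\sigma_j'$ (none if $j=0$). Thus every transition move of $z$ is
  current, and so is $\sigma_j$ if $j\geq1$ and $\sigma_j'$ is not in $z$.
  By~(R3), the nonempty word $z$ consists of exactly one transition move
  $\sigma_{j+1}$ and, if $j\geq1$, of $\sigma_j'$.

  In $hz$, therefore, $\cur$ selects $\sigma_{j+1}$ and $\prev$ selects
  $\sigma_j$ (nothing if $j=0$). Since $\Step$ holds, $v\sigma_{j+1}$ is
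  correct. Appending the acknowledgements of $z$ to $hz$ shows that
  $v\sigma_{j+1}$ is reached, which contradicts the choice of $v$.
\end{proof}

\section{Conclusion}

For $\FO[\sim]$ with partitioned processes, synthesis comes down to a search
through finitely many tables. We have not tried to make this search efficient:
our bound on the number of System processes is triply exponential in the size
of the input. The tables are finite because a profile can change only a bounded
number of times. This fails for the logical type of a process once formulas can
freely compare its positions, so the argument does not settle the logic
$\FO^2[\lesssim]$ proposed at the end of~\cite{GL23}.

\end{document}
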